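# On the Invariance of the Natural Gradient in Bayesian and Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with hidden units has one natural gradient on its model of joint distributions and another on its model of visible distributions. Ay proved that they agree on cylindrical models, and that this invariance, required for all cylindrical models and all coarse grainings, singles out the Fisher-Rao metric. We sharpen both parts of this theorem. First, we give a necessary and sufficient graphical criterion for invariance in networks with hierarchical log-linear kernels, which include sigmoid neurons and unrestricted tables. If the criterion fails, invariance fails almost everywhere and, given at least three visible states, the two gradients come arbitrarily close to being orthogonal. Second, we show that invariance under the marginalisation of units in Bayesian networks already forces the Fisher-Rao metric. Neither permutation symmetry nor invariance under Markov embeddings is assumed, and six auxiliary binary units suffice. We also determine the exact block pattern of the visible Fisher information matrix.

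***Keywords:*** Natural gradient, Fisher-Rao metric, cylindrical models, Chentsov's theorem, Bayesian networks.

## 1 Introduction

### 1.1 Two natural gradients

The natural gradient (Amari, 1998) requires the inversion of a Fisher information matrix. For the joint distributions of a Bayesian network, this matrix has one block per unit (Ay, 2002, 2020). The objective of learning, however, usually depends only on the visible distribution, which has a geometry of its own.

The main theorem of Ay (2020, Section 3.2) relates the two geometries. Suppose that every finite probability simplex carries a Riemannian metric. The theorem states that gradients are invariant, for all coarse grainings and all properly parametrised *cylindrical* models, if and only if these metrics are a common multiple of the Fisher-Rao metric. Uniqueness is obtained by applying the theorem of Chentsov (1982) to the images of Markov embeddings. Ay, van Oostrum and Datar (2025) extended the invariance to the evidence lower bound and gave examples of cylindrical and non-cylindrical models. They also proved that, for any model, the two gradients form an acute angle unless both vanish. Nagaoka (2023) characterised the Fisher-Rao metric by the invariance of its co-metric under all coarse grainings.

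These results leave three questions, which we answer in this article.

1. *How local is the visible geometry?* Theorem 1 determines exactly which blocks of the visible Fisher information matrix vanish identically.
2. *For which networks does invariance hold?* Theorem 2 gives a complete criterion for networks with hierarchical kernels. It also shows that the acute angle admits no uniform bound below $90^\circ$ unless it is always zero.
3. *Do networks alone determine the metric?* Theorem 3 derives Ay's uniqueness conclusion from a small part of his hypothesis. The only maps used are those that forget units, and the only models are Bayesian networks. The proof does not use Chentsov's theorem.

The second question is related to collapsibility of contingency tables. Criteria for collapsibility are known for undirected models (Asmussen and Edwards, 1983; Frydenberg, 1990) and for directed models with unrestricted tables (Kim and Kim, 2006; Xie and Geng, 2009). Our condition (C2) is a directed counterpart of the boundary condition of Asmussen and Edwards, and our sufficiency proof exhibits a *cut* in the sense of Barndorff-Nielsen (1978). Those works concern marginal models and estimators. Theorem 2 concerns gradients and their angle, and it covers restricted kernels, such as neurons, whose models are not defined by conditional independence.

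### 1.2 Preliminaries and problem setting

Every unit $r$ has a finite state set $\mathsf X_r$ with at least two elements. For a finite set $N$ of units, let $\mathcal P_N$ be the simplex of strictly positive distributions on $\mathsf X_N=\prod_{r\in N}\mathsf X_r$. We represent a tangent vector $\dot p$ by its score $\dot p/p$, a function with mean zero. The Fisher-Rao metric is then $\langle a,b\rangle_p=\mathbb E_p[ab]$.

Let $N=V\uplus H$, with visible units $V\neq\emptyset$ and hidden units $H$. The marginalisation $\pi:\mathcal P_N\to\mathcal P_V$ has the differential $d\pi_p(a)=\mathbb E_p[a\mid x_V]$. For a submanifold $\mathcal M\subseteq\mathcal P_N$, put $\mathcal M_V=\pi(\mathcal M)$. Following Ay, van Oostrum and Datar (2025), we call $p\in\mathcal M$ *admissible* if $\mathcal M_V$ is a submanifold near $\pi(p)$ with tangent space $d\pi_p(T_p\mathcal M)$. At such a point, invariance is the identity

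$$
d\pi_p\big(\operatorname{grad}^{\mathcal M}_p(f\circ\pi)\big)=\operatorname{grad}^{\mathcal M_V}_{\pi(p)}f \tag{1}
$$

for smooth $f:\mathcal P_V\to\mathbb R$. The main examples are the *Kullback-Leibler objectives* $f=D(p^*\Vert\cdot)$, $p^*\in\mathcal P_V$.

**Definition 1.** A *hierarchical network* consists of a directed acyclic graph on $N$ and, for each unit $r$, a family $\Delta_r$ of subsets of $pa(r)$. This family is closed under taking subsets and contains $\emptyset$ and all singletons of $pa(r)$. Let $F_r$ be the span of all functions of $(x_r,x_J)$, $J\in\Delta_r$. The model $\mathcal M$ of the network consists of the distributions

$$
p(x)=\prod_{r\in N}k^r(x_r\mid x_{pa(r)}),\qquad k^r=\frac{e^{\phi_r}}{\sum_{x_r}e^{\phi_r}},\qquad \phi_r\in F_r .
$$

The sets $J\cup\{r\}$, with $r\in N$ and $J\in\Delta_r$, are the *interactions* of the network.

If every $\Delta_r$ contains all subsets of $pa(r)$, the kernels are unrestricted and we speak of a *table network*. If the units are binary and $\Delta_r$ contains only sets with at most one element, we obtain the *neural networks* of Neal (1992) and Ay (2020). The parameter $\xi_r$ is the coefficient vector of $\phi_r$ in any fixed system that spans $F_r$ modulo functions not depending on $x_r$. We write $\xi=(\xi_r)_{r\in N}$.

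We number the units so that parents precede children. A set $S$ with last element $s$ is then an interaction if and only if $S\setminus\{s\}\in\Delta_s$. The log-odds of the conditionals $p(x_r\mid x_{<r})$ form a global analytic chart of $\mathcal P_N$ in which $\mathcal M$ is a linear subspace. Thus $\mathcal M$ is a connected analytic submanifold, and differentiation gives

$$
T_p\mathcal M=\bigoplus_{r\in N}T^r_p,\qquad T_p^r=\{\phi-\mathbb E_p[\phi\mid x_{pa(r)}]:\phi\in F_r\}. \tag{2}
$$

The elements of $T^r_p$ are orthogonal to all functions of $x_{<r}$.

Mark one state of each unit $r$, and let $y_r$ be its indicator function. Since $F_r$ contains $y_r$ and $y_iy_r$ for $i\in pa(r)$, every hierarchical network contains the distributions given by

$$
p(y_r=1\mid x_{pa(r)})=\sigma\Big(\theta_r+\sum_{i\in pa(r)}w_{ir}y_i\Big),\qquad \sigma(t)=\frac1{1+e^{-t}}, \tag{3}
$$

with the remaining probability spread evenly over the unmarked states.

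**Definition 2.** Let $An$ consist of the visible units and their ancestors. A *hidden edge* is an edge $i\to j$ with $i\in H$ and $j\in An$. The *districts* are the connected components of $An$ with respect to the hidden edges, ignoring directions. The *boundary* $B(R)$ of a district $R$ is the set of visible units that belong to $R$ or are parents of a unit of $R$.

Every district contains a visible unit, and it contains all hidden parents of its members.

## 2 Locality of the natural gradient on the visible model

For a district $R$, put $K_R=\prod_{r\in R}k^r$ and $Q_R=\sum_{x_{R\cap H}}K_R$. The kernels of units outside $An$ sum out to one. Among the remaining kernels, a hidden unit occurs only in those of its own district. This gives the factorisation of Tian and Pearl (2002),

$$
p(x_V)=\prod_R Q_R(x_{B(R)}). \tag{4}
$$

Let $G^V(\xi)=-\mathbb E[\nabla_\xi^2\ln p(x_V;\xi)]$ be the visible Fisher information matrix, and let $G^V_{rs}$ be its block for $(\xi_r,\xi_s)$. Equation (4) produces zero blocks. The following theorem shows that, generically, there are no others. For $H=\emptyset$, it reduces to the block structure of Ay (2020, Section 2.4).

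**Theorem 1.** *Consider a hierarchical network and units $r,s$. If no district contains both, then $G^V_{rs}(\xi)=0$ for all $\xi$. Otherwise, $G^V_{rs}(\xi)\ne0$ for almost all $\xi$.*

*Proof.* The first statement follows from (4), as $Q_R$ involves only the parameters of $R$. For the second, it suffices by analyticity to show that $\mathbb E[\partial_{\theta_r}\partial_{\theta_s}\ln p(x_V)]$ does not vanish identically on the family (3).

Let $R$ be the district of $r$ and $s$. Select one outgoing hidden edge for each hidden unit of $R$. By acyclicity, the selected edges form a forest and lead from every hidden unit of $R$ to a visible one. Extend this forest by hidden edges to a spanning tree of $R$, and let $r=c_0,\dots,c_k=s$ be the path from $r$ to $s$ in that tree.

Call $c_j$ a *sink* if no edge of the path is directed out of it. Visible units on the path are sinks. For a sink $c_j$, let $C_j$ be the chain of units leading from $c_j$ to a visible unit along selected edges. For any other $c_j$, let $C_j=\{c_j\}$. As we are in a tree, the $C_j$ are disjoint. Give weight $1$ to the edges of these chains, weight $w_j$ to the edge between $c_{j-1}$ and $c_j$, and weight $0$ to all other edges. Abbreviate $\theta_{c_j}$ by $\theta_j$.

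Let $p_j$ be the distribution (3) of the subnetwork on $C_0\cup\dots\cup C_j$. With auxiliary variables $t_i$, define

$$
\Lambda_j=\ln\sum p_j(x)\exp\Big(\sum_{i\le j}t_iy_{c_i}\Big),
$$

where the outer sum runs over the hidden states of the subnetwork. Define $L_j$ in the same way for $C_j$ alone. At $t=0$, the function $\Lambda_k$ equals $\ln p(x_V)$ up to terms that do not involve the $\theta_j$ and $w_j$.

At $w_j=0$, the summand in $\Lambda_j$ factorises, so that $\Lambda_j=\Lambda_{j-1}+L_j$. Moreover, (3) satisfies $\partial_{w_{il}}\ln k^l=y_i\,\partial_{\theta_l}\ln k^l$ for every edge $i\to l$. Hence

$$
\partial_{w_j}\Lambda_j\big|_{w_j=0}=
\begin{cases}
\partial_{t_{j-1}}\Lambda_{j-1}\cdot\partial_{\theta_j}L_j, & c_{j-1}\to c_j,\\
\partial_{\theta_{j-1}}\Lambda_{j-1}\cdot\partial_{t_j}L_j, & c_{j-1}\leftarrow c_j .
\end{cases}
$$

Induction along the path gives

$$
\partial_{\theta_0}\partial_{\theta_k}\partial_{w_1}\cdots\partial_{w_k}\Lambda_k\big|_{w=0}=\prod_{j=0}^k\partial_j^-\partial_j^+L_j . \tag{5}
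$$

Here each of $\partial_j^\pm$ is $\partial_{\theta_j}$ or $\partial_{t_j}$, and both are $\partial_{\theta_j}$ exactly when $c_j$ is a sink.

We have $L_j=\Phi_j(\theta_j+t_j)-\ln(1+e^{\theta_j})$, where $\Phi_j''=\operatorname{Var}(y_{c_j}\mid x_V)$ at $t=0$, $w=0$. For a non-sink, the factor in (5) is therefore the constant $\operatorname{Var}(y_{c_j})>0$. For a sink, it is $\operatorname{Var}(y_{c_j}\mid x_V)-\operatorname{Var}(y_{c_j})$, with mean $-\operatorname{Var}(\mathbb E[y_{c_j}\mid x_V])$. This mean is negative, because $y_{c_j}$ is positively correlated with the indicator at the visible end of $C_j$. The factors are independent at $w=0$, so (5) has a mean $\mu\neq0$ at $t=0$.

Finally, $\partial_{\theta_0}\partial_{\theta_k}\ln p(x_V)$ vanishes whenever some $w_j$ is zero, since the network then splits between $c_0$ and $c_k$. It is thus divisible by $w_1\cdots w_k$, and its mean is $w_1\cdots w_k(\mu+O(|w|))$. ∎

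The natural gradient on $\mathcal M_V$ can therefore be computed district by district, and generically $G^V$ splits along no finer partition of the units of $An$. The same holds for its Moore-Penrose inverse, since $(G^+)^+=G$.

Ay (2020, Section 4) describes a coupling between a generative and a recognition model that would make $G^V$ block diagonal with one block per unit. By Theorem 1, such a coupling cannot exist on an open set of parameters once some hidden unit has a visible child.

## 3 Gradients on full versus visible models

### 3.1 The general comparison

Invariance can hold even when $G^V$ is not block diagonal by units, so it needs a separate analysis. Equip $\mathcal M$ and $\mathcal P_V$ with arbitrary Riemannian metrics, restrict $d\pi_p$ to $T_p\mathcal M$, and set

$$
A_p=d\pi_p\circ d\pi_p^{\,*}.
$$

This is a positive semidefinite operator on $T_{\pi(p)}\mathcal P_V$, with range $S_p=d\pi_p(T_p\mathcal M)$. Its eigenvalues are continuous in $p$. For the Fisher-Rao metrics, let $\Pi_p$ be the orthogonal projection onto $T_p\mathcal M$, and regard functions of $x_V$ as functions of $x$. Then

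$$
A_pa=\mathbb E_p[\Pi_pa\mid x_V],\qquad \langle A_pa,a\rangle=\Vert\Pi_pa\Vert^2\le\Vert a\Vert^2. \tag{6}
$$

In this case, the non-zero eigenvalues are the fractions of observed information known from the EM algorithm (Dempster, Laird and Rubin, 1977).

Parts (i) and (ii) of the next lemma restate results of Ay (2020). Part (iii) is the extremal case of the Kantorovich inequality.

**Lemma 1.**

*(i) At an admissible point $p$, the identity (1) holds for all $f$ if and only if it holds for all Kullback-Leibler objectives, if and only if $A_p$ is a projection.*

*(ii) For the Fisher-Rao metrics and any $p\in\mathcal M$, the operator $A_p$ is a projection if and only if $\mathbb E_p[\,\cdot\mid x_V]$ maps $T_p\mathcal M$ into itself, that is, $\mathcal M$ is cylindrical in $p$.*

*(iii) If $p$ is admissible and $A_p$ has eigenvalues $0<\lambda<\mu$, then for some Kullback-Leibler objective the angle between the two sides of (1) has cosine $2\sqrt{\lambda\mu}/(\lambda+\mu)$.*

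*Proof.* Let $a$ be the gradient of $f$ on $\mathcal P_V$. The left side of (1) is $A_pa$, and the right side is the orthogonal projection of $a$ onto $S_p$. As $p^*$ varies near $\pi(p)$, the differentials of $D(p^*\Vert\cdot)$ at $\pi(p)$ fill a neighbourhood of zero. So every direction $a$ arises from a Kullback-Leibler objective, and (i) follows.

By (6), $A_p$ is the identity on $S_p$ if and only if $S_p\subseteq T_p\mathcal M$. This is (ii). For (iii), take unit eigenvectors $e_\lambda,e_\mu$ and let $a$ be proportional to $\sqrt\mu\,e_\lambda+\sqrt\lambda\,e_\mu$. ∎

For a hierarchical network, let $d$ be the maximal rank of $A_p$ on $\mathcal M$. Almost all points are admissible, and admissible points have rank $d=\dim\mathcal M_V$ (see the Appendix).

Let $\mathcal M[V]\subseteq\mathcal P_V$ be the model obtained by deleting the hidden units, with the families $\{J\in\Delta_v:J\subseteq V\}$. Let $d_0$ be its dimension. We denote uniform distributions by $u$. For $q\in\mathcal M[V]$ we have $q\otimes u_H\in\mathcal M$, so $\mathcal M[V]\subseteq\mathcal M_V$.

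**Lemma 2.** *The operator $A_u$ has rank $d_0\geq1$, and for the Fisher-Rao metrics it is a projection. If $d=d_0$, then $\mathcal M_V=\mathcal M[V]$.*

*Proof.* Let $I_S$ be the span of the products $\prod_{i\in S}a_i(x_i)$ with $\mathbb E_u[a_i]=0$. By (2), $T_u\mathcal M$ is the sum of the $I_S$ over all interactions $S$. Conditioning on $x_V$ fixes $I_S$ if $S\subseteq V$ and annihilates it otherwise. Hence $S_u=T_{u_V}\mathcal M[V]\subseteq T_u\mathcal M$, which proves the first statement.

If $d=d_0$, the rank is constant near $u$. So $\pi$ maps a neighbourhood $O$ of $u$ in $\mathcal M$ onto a $d_0$-dimensional submanifold. This submanifold contains $\{q\in\mathcal M[V]:q\otimes u_H\in O\}$, which has the same dimension and is therefore open in it. Thus $\pi(p)\in\mathcal M[V]$ for all $p\in\mathcal M$ near $u$. In the log-odds chart, $\mathcal M[V]$ is defined by linear equations. By analyticity, $\pi(p)$ satisfies them for all $p\in\mathcal M$. ∎

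### 3.2 Classification of cylindrical networks

We now state the criterion. Both conditions can be read off from the network.

- **(C1)** For every unit $r\in An$ with a hidden parent, $pa(r)$ is an interaction.
- **(C2)** For every district $R$ with a hidden unit, $B(R)$ is an interaction.

**Theorem 2.** *For a hierarchical network with the Fisher-Rao metrics, the following properties are equivalent.*

*(a) All points of $\mathcal M$ are admissible, and (1) holds at all points for all $f$.*

*(b) There is a set of parameters of positive Lebesgue measure on which (1) holds for all Kullback-Leibler objectives.*

*(c) Conditions (C1) and (C2) hold.*

*If $|\mathsf X_V|\ge3$, they are also equivalent to:*

*(d) The angle between the two sides of (1) is bounded away from $90^\circ$, over all admissible points and all Kullback-Leibler objectives with non-zero gradient on $\mathcal M_V$.*

*Moreover, if $\mathcal M_V\neq\mathcal M[V]$, then (d) fails for every choice of Riemannian metrics on $\mathcal M$ and $\mathcal P_V$, and it does so in every neighbourhood of $u$.*

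For $|\mathsf X_V|=2$, the visible tangent space is a line, so (d) always holds. The proof rests on the following lemma, a conditional version of the fact that perfect directed graphs define log-linear models (see Lauritzen, 1996).

**Lemma 3.** *Assume (C1). Let $R$ be a district with a hidden unit, let $r_1$ be its first unit, and put $W=pa(r_1)$ and $F_R=\sum_{r\in R}F_r$.*

*(i) The unit $r_1$ is hidden, $W\subseteq V\setminus R$, and all parents of units of $R$ lie in $R\cup W$. In particular, $B(R)=(R\cap V)\cup W$.*

*(ii) The subgraph induced on $R\cap H$ is connected.*

*(iii) The products $K_R$ of the model are exactly the kernels $e^\phi/Z(x_W)$, with $\phi\in F_R$ and $Z=\sum_{x_R}e^\phi$.*

*Proof.* (i) For $r\in R$ with a hidden parent, let $s(r)$ be its last parent. By (C1),

$$
pa(r)\setminus\{s(r)\}\in\Delta_{s(r)}. \tag{7}
$$

So a hidden parent of $r$ is either $s(r)$ or a parent of $s(r)$. In both cases, $s(r)\in R$. Iterating $s$ from any $r\in R$, we arrive at a unit $\rho(r)\in R$ without hidden parents.

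For each hidden edge $h\to r$ in $R$, we have $\rho(h)=\rho(r)$. This follows by induction on $r$, since either $h=s(r)$ or $h\to s(r)$ is a hidden edge. Hence $\rho$ is constant on $R$, and $r_1$ is the only unit of $R$ without hidden parents. As $R$ has at least two units, some hidden edge meets $r_1$. It must start there, so $r_1$ is hidden. Its parents are visible and precede $R$. The claim about the other parents follows from (7) by induction.

(ii) Let $h<h'$ be hidden parents of $r\in R$. By (7), either $h'=s(r)$ and $h\to h'$, or both are parents of $s(r)$. By induction, $h$ and $h'$ are adjacent. A path of hidden edges can pass through a visible unit only between two of its hidden parents, so that unit can be bypassed.

(iii) Write $k^r=e^{\phi_r-\psi_r}$, with $\psi_r$ a function of $x_{pa(r)}$. By (7), $\psi_r\in F_{s(r)}$ for $r\ne r_1$. Since $K_R$ sums to one over $x_R$, it has the stated form.

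Conversely, let $\phi=\sum_{r\in R}\phi_r$ be given, and go through $R\setminus\{r_1\}$ in decreasing order. At $r$, normalise the current $e^{\phi_r}$ to a kernel $k^r$, and add its log-normaliser $\psi_r$ to $\phi_{s(r)}$. Finally, normalise $e^{\phi_{r_1}}$. The product of the resulting kernels is $e^\phi/Z(x_W)$. ∎

*Proof of Theorem 2.* Clearly, (a) implies (b) and (d).

"(c) ⇒ (a):" For $p,p'\in\mathcal M$, equation (4) gives

$$
p'(x_V)\,p(x_H\mid x_V)=\prod_R\frac{Q_R'}{Q_R}K_R\cdot\prod_{r\notin An}k^r . \tag{8}
$$

If $R$ has no hidden unit, then $R=\{v\}$ and its factor is the kernel of $v$ in $p'$. Otherwise, the last element of $B(R)$ lies in $R$ by Lemma 3(i). By (C2), $F_R$ then contains all functions of $x_{B(R)}$. The factor of $R$ thus has its logarithm in $F_R$, and it sums to one over $x_R$. By Lemma 3(iii), it is a product of kernels of the model.

Hence (8) belongs to $\mathcal M$. Differentiation with respect to $p'$ at $p'=p$ shows that $\mathbb E_p[\,\cdot\mid x_V]$ preserves $T_p\mathcal M$. By Lemma 1(ii), every $A_p$ is a projection. Its rank equals its trace and is therefore constant, so $d=d_0$. By Lemma 2, $\mathcal M_V=\mathcal M[V]$ and all points are admissible. Lemma 1(i) now yields (a).

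For the remaining implications, assume that (c) fails. We prove the following claim.

$(\ast)$ *For every $\delta>0$, there is an admissible point $p$ such that $A_p$ has an eigenvalue in $(0,\delta)$ and, if $|\mathsf X_V|\geq3$, also one greater than $1/2$.*

By Lemma 1(iii), the claim excludes (d) for $|\mathsf X_V|\geq3$. All eigenvalues lie in $[0,1]$, so it also shows that the analytic function $\operatorname{tr}(A_p-A_p^2)$ is not identically zero. By Lemma 1(i), this excludes (b).

*Case 1: $\mathcal M_V\ne\mathcal M[V]$.* By Lemma 2, $d>d_0$. Let admissible points $p$ tend to $u$. Of the $d$ positive eigenvalues of $A_p$, exactly $d_0$ tend to the positive eigenvalues of $A_u$, and the others tend to zero. For the Fisher-Rao metrics, the former limits are $1$, which proves $(\ast)$. For arbitrary metrics, the same argument and Lemma 1(iii) prove the last statement of the theorem.

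*Case 2: $\mathcal M_V=\mathcal M[V]$, and (C1) fails at $r$.* Put $l=|pa(r)|$ and $J=pa(r)\cap H\neq\emptyset$. Choose a directed path from $r$ to a visible unit $v$ whose other units are hidden. We allow $v=r$. Define $p$ by (3) as follows:

- units off the path ignore their parents and have $p(y_i=1)=\varepsilon$;
- the unit $r$ has the input $\beta\big(\sum_{i\in pa(r)}y_i-l+\tfrac12\big)$;
- every later unit of the path has the input $\beta(y_i-\tfrac12)$, where $i$ is its predecessor on the path.

Consider the functions

$$
a_p=y_v-\mathbb E_p[y_v\mid x_i,\ i\in V,\ i<v],\qquad z=\prod_{i\in pa(r)}(y_i-\varepsilon).
$$

We first show that $z\perp T_p\mathcal M$. Let $s$ be the last parent of $r$. For $j>s$, the function $z$ depends only on $x_{<j}$, so $z\perp T^j_p$. The units $j\le s$ are off the path and thus independent. For such $j$, the space $T_p^j$ is spanned by functions of $(x_j,x_C)$, $C\in\Delta_j$. No set $C\cup\{j\}$ contains $pa(r)$, for otherwise $j=s$ and $pa(r)$ would be an interaction. Each of these functions therefore omits a parent of $r$, and by independence it is orthogonal to $z$.

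As $\beta\to\infty$, we have $y_v=\prod_{i\in pa(r)}y_i$ with probability tending to one. Hence the mean square distance between $a_p$ and

$$
\prod_{i\in pa(r)\cap V}y_i\cdot\Big(\prod_{i\in J}y_i-\varepsilon^{|J|}\Big)
$$

tends to zero. It follows that $\Vert a_p\Vert^2\to\varepsilon^l(1-\varepsilon^{|J|})$ and $\langle a_p,z\rangle\to\varepsilon^l(1-\varepsilon)^l=\Vert z\Vert^2$. By (6),

$$
\frac{\langle A_pa_p,a_p\rangle}{\Vert a_p\Vert^2}\le1-\frac{\langle a_p,z\rangle^2}{\Vert a_p\Vert^2\Vert z\Vert^2}\ \longrightarrow\ 1-\frac{(1-\varepsilon)^l}{1-\varepsilon^{|J|}}\le l\varepsilon. \tag{9}
$$

Fix $\varepsilon$ and $\beta$ so that the left side is less than $\delta$.

If $|\mathsf X_V|\ge3$, then $T_p\mathcal M$ contains a non-zero function of $x_V$. Indeed, if there is another visible unit $v'$, take $y_{v'}-\varepsilon$. Otherwise, take the difference of the indicators of two unmarked states of $v$. By (6), $A_p$ then has the eigenvalue $1$.

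Now let $p'$ be an admissible point close to $p$. The function $a_{p'}$ is the score of the parameter $\theta_v$ of $\mathcal M[V]$ at $\pi(p')$. It therefore lies in $T_{\pi(p')}\mathcal M[V]=S_{p'}$, the range of $A_{p'}$. By continuity, its Rayleigh quotient is less than $\delta$, so $A_{p'}$ has an eigenvalue in $(0,\delta)$. If $|\mathsf X_V|\geq3$, the largest eigenvalue exceeds $1/2$, again by continuity. This proves $(\ast)$.

*Case 3: $\mathcal M_V=\mathcal M[V]$, (C1) holds, and (C2) fails at $R$.* We show that this case cannot occur. Put $B=B(R)$. Let $\nabla_B$ take, successively in each $x_b$ with $b\in B$, the difference between the values at the marked state and at a fixed unmarked state. It annihilates every function that does not depend on some $x_b$.

Take all kernels outside $R$ to be uniform, so that $p(x_V)$ is proportional to $Q_R(x_B)$. Let $b^*$ be the last element of $B$. Its conditional distribution given the earlier visible units is $Q_R/\sum_{x_{b^*}}Q_R$. Since $\pi(p)\in\mathcal M[V]$, the function $\ln Q_R$ is the sum of an element of $F_{b^*}$ and a function not depending on $x_{b^*}$. As $B$ is not an interaction, we obtain, for every choice of $K_R$,

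$$
\nabla_B\ln Q_R=0. \tag{10}
$$

By Lemma 3(i), each $b\in B$ is joined to some $h(b)\in R\cap H$ by an edge that ends in $R$. In Lemma 3(iii), we may therefore choose

$$
\phi=\theta y_{r_1}+w\sum_{b\in B}y_by_{h(b)}-\beta\sum_{\substack{h\to h'\\ h,h'\in R\cap H}}(y_h-y_{h'})^2 .
$$

By Lemma 3(ii), only states in which all $y_h$, $h\in R\cap H$, agree contribute in the limit $\beta\to\infty$. Thus

$$
\sum_{x_{R\cap H}}e^\phi\ \longrightarrow\ c+\exp\Big(\theta+w\sum_{b\in B}y_b\Big),\qquad c=\prod_{h\in R\cap H}(|\mathsf X_h|-1).
$$

Moreover, $\nabla_B\ln Z(x_W)=0$, because $W\subsetneq B$. So $\nabla_B\ln Q_R$ tends to the $|B|$-th finite difference, with step $w$, of $\theta\mapsto\ln(c+e^\theta)$. This function is not a polynomial, so the difference is non-zero for some $\theta$ and $w$. This contradicts (10). ∎

**Example 1 (Neural networks).** The interactions of a neural network are its units and its edges. Condition (C1) says that a unit of $An$ with a hidden parent has either one parent or two adjacent parents. Condition (C2) says that each boundary in question is one unit or two adjacent units.

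The network on $\{1,\dots,n\}$ with edges $r-1\to r$ and $r-2\to r$, and with $V=\{n-1,n\}$, satisfies both conditions at every depth. On the other hand, take the complete graph on four binary units, with only the last one visible. It satisfies them with tables but not with neurons. Invariance is thus not a property of the graph alone.

**Example 2 (Layered networks).** Suppose that edges lead only from one layer to the next, and that $V$ is the last layer. Then no two units of one layer belong to a common interaction. By Theorem 2, invariance holds if and only if the graph on $An$ is a disjoint union of directed paths.

The failure also affects typical targets. Choose the direction of $p^*-\pi(p)$ uniformly on the Fisher-Rao unit sphere, and let admissible points $p$ tend to $u$. The positive eigenvalues of $A_p$ tend to $d_0$ ones and $d-d_0$ zeros. By dominated convergence, the mean squared cosine of the angle between the two sides of (1) tends to $d_0/d$.

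For a layered neural network with $n$ visible units that share at least $n$ parents, this limit is at most $2/(n+1)$. Indeed, $d_0=n$. Make $n$ common parents independent and uniform, give them the weight matrix $\varepsilon C$ in (3), and set all other weights to zero. The visible means, and the covariances divided by $\varepsilon^2$, are analytic in $(\varepsilon,\theta,C)$. At $\varepsilon=0$, they equal $\sigma(\theta_v)$ and $\frac14\sigma'(\theta_v)\sigma'(\theta_{v'})(CC^\top)_{vv'}$, $v<v'$. This map of $(\theta,C)$ is a submersion at $\theta=0$, $C=\mathrm{Id}$, and it remains one for small $\varepsilon$. Hence $d\geq n(n+1)/2$.

### 3.3 A Chentsov theorem for networks

We now turn to the uniqueness of the metric. Let $U$ be a set of units. Suppose that $\mathcal P_N$ carries a smooth Riemannian metric $g^N$ for each non-empty finite $N\subseteq U$. We assume no symmetry between states or between units.

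A *test network* is a table network on some $N\subseteq U$ in which any two visible units are adjacent and no edge leads from a hidden to a visible unit. It satisfies (C1) and (C2) trivially, and $\mathcal M_V=\mathcal P_V$. In (1), we use the restriction of $g^N$ on the left and $g^V$ on the right.

**Theorem 3.** *Assume that (1) holds for all test networks, at all points and for all $f$. Then there is an $\alpha>0$ such that $g^V$ is $\alpha$ times the Fisher-Rao metric whenever $U\setminus V$ contains six binary units. If $U$ contains infinitely many binary units, this applies to all $V$.*

Test networks are cylindrical, and any finite set with at least two elements can serve as the state set of a unit. Theorem 3 therefore contains the uniqueness part of Ay's theorem.

Complete graphs alone would not be enough. The Euclidean metrics $|\mathsf X_N|\sum_x\dot p(x)^2$ satisfy (1) whenever $\mathcal M=\mathcal P_N$. In particular, Nagaoka's characterisation ceases to hold if its maps are restricted to those that forget units. The additional rigidity comes from conditional independence, through the following lemma.

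**Lemma 4.** *Let $0,1,2,3,4$ be binary units. For each non-empty subset $S$ of them, let $Y_S$ be a smooth vector field on $\mathcal P_S$ that is tangent to the model of every table network on $S$. Assume that marginalisation maps $Y_S$ to $Y_{S'}$ for $\emptyset\neq S'\subseteq S$. Then $Y_{\{0\}}=0$.*

*Proof.* Put $m_i=\mathbb E[y_i]$ and $z_i=(y_i-m_i)/\sqrt{m_i(1-m_i)}$. For $|B|\geq2$, let $\kappa_B$ be the joint cumulant of $(z_i)_{i\in B}$. The $m_i$ with $i\in S$ and the $\kappa_B$ with $B\subseteq S$ form a chart of $\mathcal P_S$, since they are related triangularly to the moments $\mathbb E[\prod_{i\in B}y_i]$. The skewness

$$
\gamma=\frac{1-2m_0}{\sqrt{m_0(1-m_0)}}
$$

is a coordinate on $\mathcal P_{\{0\}}$ with range $\mathbb R$.

A dot denotes the derivative along the vector fields. By the assumption on marginalisation, the derivative of a smooth function of some marginal is a smooth function of the same marginal. We have to show $\dot\gamma=0$.

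Consider the star with edges $0\to i$, $i=1,\dots,4$. On its model, $\mathbb E[z_i\mid y_0]=t_iz_0$ with $t_i=\kappa_{\{0,i\}}$. From $z_0^2=\gamma z_0+1$, we get $\mathbb E[z_0^3]=\gamma$ and $\mathbb E[z_0^4]=\gamma^2+1$. For $B\subseteq\{1,2,3,4\}$, conditional independence gives

$$
\kappa_B=c_{|B|}(\gamma)\prod_{i\in B}t_i,\qquad c_2=1,\quad c_3=\gamma,\quad c_4=\gamma^2-2. \tag{11}
$$

The vector field is tangent to this model, so on the model we also have

$$
\dot\kappa_B=c_{|B|}'(\gamma)\,\dot\gamma\prod_{i\in B}t_i+c_{|B|}(\gamma)\sum_{i\in B}\dot t_i\prod_{j\in B\setminus\{i\}}t_j . \tag{12}
$$

Fix $m_1=\dots=m_4=\frac12$. For each $\gamma$, the $t_i$ vary freely near zero. The function $\dot\gamma$ depends only on $\gamma$, and $\dot t_i$ depends only on $(\gamma,t_i)$. Put $b_i(\gamma)=\partial_{t_i}\dot t_i|_{t_i=0}$. Furthermore, $\dot\kappa_B=\Psi_B\big((\kappa_C)_{C\subseteq B,\,|C|\ge2}\big)$, with a smooth function $\Psi_B$ that does not depend on $\gamma$.

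We compare the Taylor coefficients of $\prod_{i\in B}t_i$ in (12). After substituting (11), a Taylor monomial of $\Psi_B$ contributes only if its sets $C$ partition $B$. These monomials are $\kappa_B$ and, for $|B|=4$, the three products of the type $\kappa_{\{1,2\}}\kappa_{\{3,4\}}$.

The three products have coefficient zero. To see this, consider the plane on which all cumulants other than $\kappa_{\{1,2\}}$ and $\kappa_{\{3,4\}}$ vanish. Near zero, it lies in the model with edges $1\to2$ and $3\to4$. On that model, $\kappa_{\{1,2,3,4\}}$ is identically zero, and by tangency so is its derivative. Hence $\Psi_{\{1,2,3,4\}}$ vanishes on this plane near zero. The other two pairings are treated in the same way.

With the constants $\lambda_B=\partial\Psi_B/\partial\kappa_B(0)$, the comparison yields

$$
\lambda_B\,c_{|B|}(\gamma)=c'_{|B|}(\gamma)\,\dot\gamma+c_{|B|}(\gamma)\sum_{i\in B}b_i(\gamma).
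$$

For $|B|=2$, this says that all sums $b_i+b_j$, $i\ne j$, are constant. So all $b_i$ are constant. For $|B|=3$ and $|B|=4$, we then obtain constants $\nu,\nu'$ with

$$
\dot\gamma=\nu\gamma,\qquad 2\gamma\dot\gamma=\nu'(\gamma^2-2)\qquad\text{for all }\gamma\in\mathbb R.
$$

Setting $\gamma=0$ gives $\nu'=0$, and therefore $\nu=0$. ∎

*Proof of Theorem 3.* We may assume that $U$ contains six binary units. For a function $a$ on $\mathsf X_N$, put $\bar a(p)=\mathbb E_p[a]$, and define the co-metric

$$
\Gamma^N_p(a,b)=g^N_p(\operatorname{grad}^N\bar a,\operatorname{grad}^N\bar b)=d\bar b\,(\operatorname{grad}_p^N\bar a),
$$

where $\operatorname{grad}^N$ is the gradient on $\mathcal P_N$. The co-metric of the Fisher-Rao metric is the covariance. We have to show that $\Gamma^V$ is a fixed multiple of it.

*Step 1: Gradients are tangent to test networks.* Let $a,b$ be functions of $x_V$, and let $V\subseteq N$. For a complete graph in which $V$ comes first, (1) gives

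$$
d\pi(\operatorname{grad}^N\bar a)=\operatorname{grad}^V\bar a,\qquad\text{and hence}\qquad\Gamma^N_p(a,b)=\Gamma^V_{\pi(p)}(a,b). \tag{13}
$$

We can therefore omit the superscript of $\Gamma$. For any test network with visible set $V$, (1) and (13) imply

$$
\Vert\operatorname{grad}^{\mathcal M}\bar a\Vert^2=d\bar a(\operatorname{grad}^{\mathcal M}\bar a)=\Gamma(a,a)=\Vert\operatorname{grad}^N\bar a\Vert^2,
$$

with norms taken in $g^N$. The vector on the left is the orthogonal projection of the one on the right. So they coincide, and $\operatorname{grad}^N\bar a$ is tangent to $\mathcal M$.

*Step 2: Conditional distributions do not move.* Let $0,\dots,4$ be binary units outside $V$, let $p\in\mathcal P_{V\cup\{0\}}$, and let $a$ be a function of $x_V$. We claim that, for every function $b$ of $(x_V,x_0)$,

$$
\Gamma_p(a,b)=\Gamma_p\big(a,\mathbb E_p[b\mid x_V]\big). \tag{14}
$$

Fix $\hat x\in\mathsf X_V$. For non-empty $S\subseteq\{0,\dots,4\}$ and $q\in\mathcal P_S$, define $p^q\in\mathcal P_{V\cup S}$ as follows. Its $V$-marginal is that of $p$. Given $x_V=\hat x$, the units of $S$ have distribution $q$. Given $x_V\ne\hat x$, they are independent, the unit $0$ (if present) has distribution $p(\cdot\mid x_V)$, and the others are uniform.

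Let $Y_S(q)$ be the image of $\operatorname{grad}^{V\cup S}_{p^q}\bar a$ under the differential of conditioning on $x_V=\hat x$. This defines smooth vector fields. Both $q\mapsto p^q$ and conditioning commute with the marginalisation of units of $S$. By (13), applied to $V\cup S'\subseteq V\cup S$, marginalisation maps $Y_S$ to $Y_{S'}$.

Suppose that $q$ factorises according to a directed acyclic graph on $S$. Add a complete acyclic graph on $V$ and all edges from $V$ to $S$. This gives a test network whose model contains $p^q$. Conditioning on $\hat x$ maps that model into the model of the graph on $S$. By Step 1, $Y_S(q)$ is tangent to the latter.

Lemma 4 now gives $Y_{\{0\}}=0$. For $q=p(\cdot\mid\hat x)$, we have $p^q=p$. As $\hat x$ was arbitrary, the kernel $p(x_0\mid x_V)$ has derivative zero along $\operatorname{grad}_p\bar a$. Differentiating $\bar b=\sum_{x_V}p(x_V)\,\mathbb E_p[b\mid x_V]$ in this direction proves (14).

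*Step 3: Two binary units.* Let $i\neq j$ be binary units of $U$, and put $\tau_i(m_i)=\Gamma(y_i,y_i)/\operatorname{Var}(y_i)>0$, where $m_i=\mathbb E[y_i]$. The function $\mathbb E[y_j\mid y_i]$ is affine in $y_i$, with slope $\operatorname{Cov}(y_i,y_j)/\operatorname{Var}(y_i)$. Applying (14) in both directions gives

$$
\tau_i(m_i)\operatorname{Cov}(y_i,y_j)=\Gamma(y_i,y_j)=\tau_j(m_j)\operatorname{Cov}(y_i,y_j).
$$

Any two means in $(0,1)$ are realised by a positive joint distribution with non-zero covariance. So all $\tau_i$ equal one constant $\tau>0$.

*Step 4: Arbitrary units.* Let $U\setminus V$ contain six binary units, among them $i\neq j$. Take $p\in\mathcal P_V$ and functions $a,b:\mathsf X_V\to(0,1)$. Extend $p$ so that $y_i$ and $y_j$ are conditionally independent given $x_V$, with conditional means $a$ and $b$. Apply (14) first to the set $V\cup\{i\}$ and the additional unit $j$, and then to $V$ and the additional unit $i$. Together with Step 3, this gives

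$$
\Gamma_p(a,b)=\Gamma(y_i,b)=\Gamma(y_i,y_j)=\tau\operatorname{Cov}(y_i,y_j)=\tau\operatorname{Cov}_p(a,b).
$$

By bilinearity, the outer terms agree for all real functions $a,b$. The theorem follows with $\alpha=1/\tau$. ∎

## 4 Conclusions: Invariance determines metric and architecture

Theorems 2 and 3 combine into a single characterisation.

**Corollary 1.** *Let $U$ contain infinitely many binary units, and let each $\mathcal P_N$ carry a smooth Riemannian metric. Consider any class of hierarchical networks on finite subsets of $U$ that contains the test networks. The following properties are equivalent.*

1. *The identity (1) holds for all networks of the class, at all admissible points and for all Kullback-Leibler objectives.*
2. *The metrics are a common positive multiple of the Fisher-Rao metric, and every network of the class satisfies (C1) and (C2).*

*Proof.* Under the first property, Lemma 1(i) and Theorem 3 identify the metrics. A common factor does not affect (1), so both implications follow from Theorem 2. ∎

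When (C1) and (C2) hold, the natural gradient computed unit by unit is exact on the visible model. In all other hierarchical networks, it is inexact at almost every parameter. The exact gradient can always be computed by inverting one block per district. If a hidden layer is fully connected to the visible units, however, all visible units and their hidden ancestors form one district.

Our classification assumes finite state sets and separate parameters for each unit. It does not cover shared weights. Theorem 3 uses the smoothness of the metrics, and we do not claim that six is the smallest possible number of auxiliary units.

## Appendix: Admissible points

We use two standard facts of semialgebraic geometry (Bochnak, Coste and Roy, 1998, Chapters 2 and 9). The image of a smooth semialgebraic manifold under a polynomial map is semialgebraic, and its dimension is the maximal rank of the map on that manifold. A semialgebraic set of dimension $d$ is a smooth $d$-dimensional submanifold near each of its points outside a semialgebraic subset of smaller dimension.

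Expand each $\phi_r$ in indicator functions of configurations $(x_r,x_J)$, and exponentiate the coefficients. This represents $\mathcal M$ as the image of a positive orthant under a rational map. So $\mathcal M$ is semialgebraic, and $\mathcal M_V$ is semialgebraic of dimension $d$. Let $\Sigma\subseteq\mathcal M_V$ be the exceptional subset of smaller dimension.

By analyticity, the parameters at which the rank is less than $d$ form a null set. Near any other parameter, $\xi\mapsto\pi(p_\xi)$ is a submersion onto a $d$-dimensional manifold, which $\Sigma$ meets in a null set. Hence almost all parameters have rank $d$ and an image outside $\Sigma$. The corresponding points are admissible.

Conversely, let $p$ be admissible. Points of rank $d$ accumulate at $p$, so $\mathcal M_V$ has dimension $d$ near $\pi(p)$. Thus $p$ has rank $d$.

## References

S. Amari (1998). Natural gradient works efficiently in learning. *Neural Computation* 10, 251–276.

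S. Asmussen and D. Edwards (1983). Collapsibility and response variables in contingency tables. *Biometrika* 70, 567–578.

N. Ay (2002). Locality of global stochastic interaction in directed acyclic networks. *Neural Computation* 14, 2959–2980.

N. Ay (2020). On the locality of the natural gradient for deep learning. arXiv:2005.10791.

N. Ay, J. van Oostrum and A. Datar (2025). On the natural gradient of the evidence lower bound. *Journal of Machine Learning Research* 26(222), 1–37.

O. Barndorff-Nielsen (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

J. Bochnak, M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

N. N. Chentsov (1982). *Statistical Decision Rules and Optimal Inference*. American Mathematical Society.

A. P. Dempster, N. M. Laird and D. B. Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B* 39, 1–38.

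M. Frydenberg (1990). Marginalization and collapsibility in graphical interaction models. *Annals of Statistics* 18, 790–805.

S.-H. Kim and S.-H. Kim (2006). A note on collapsibility in DAG models of contingency tables. *Scandinavian Journal of Statistics* 33, 575–590.

S. L. Lauritzen (1996). *Graphical Models*. Oxford University Press.

H. Nagaoka (2023). The Fisher metric as a metric on the cotangent bundle. arXiv:2310.13237.

R. M. Neal (1992). Connectionist learning of belief networks. *Artificial Intelligence* 56, 71–113.

J. Tian and J. Pearl (2002). On the testable implications of causal models with hidden variables. *Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence*, 519–527.

X. Xie and Z. Geng (2009). Collapsibility for directed acyclic graphs. *Scandinavian Journal of Statistics* 36, 185–203.
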